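\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gt}{\hat{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{How far can linear back-projections go?\\
An $n^{5/3}r^{1/3}$ threshold for dimension-free projected gradient descent with random rank-one measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joundi, Traonmilin and Aujol proposed to run generalized projected gradient descent (GPGD) with an arbitrary linear back-projection in place of the adjoint of the measurement operator. We determine what this freedom can achieve for the uniform recovery of $n\times n$ matrices of rank at most $r$ from $m\le n^2$ random rank-one measurements, when the projection is the truncated singular value decomposition. With high probability, order $n^{5/3}r^{1/3}$ measurements are necessary and sufficient for some fixed linear back-projection to give linear convergence with a dimension-free rate and prefactor. For comparison, we show that gradients of convex weighted least-squares data-fits need order $n^2$, while order $nr$ is known to suffice for methods that are nonlinear in the residual. The optimal order is reached by two consecutive gradient steps on the two halves of the data. This speed has a cost. For $m$ below a small multiple of $n^2$ and white Gaussian noise of small level $\sigma$, every such back-projection has a worst-case error of order at least $n/\sqrt m$ times the parametric error $\sigma\sqrt{nr/m}$, and ours matches this bound. The same measurement threshold holds for global recovery from quadratic measurements, which include lifted real phase retrieval.
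\end{abstract}

\section{Introduction}

Let $\gt$ be an unknown element of a low-dimensional model $\Sigma\subset\bR^N$, observed through
\begin{equation}\label{eq:obs}
y=A\gt+e,
\end{equation}
where $A\in\bR^{m\times N}$ and $e$ is a noise. Generalized projected gradient descent (GPGD) \cite{TAG} estimates $\gt$ by alternating a gradient step and a map $P$ with values in $\Sigma$. In \cite{JTA}, Joundi, Traonmilin and Aujol add a degree of freedom: the residual is sent back to $\bR^N$ by any matrix $L\in\bR^{N\times m}$, called a \emph{back-projection}. If the step size is absorbed in $L$ and the iterates are recorded after the projection, their algorithm reads
\begin{equation}\label{eq:gpgd}
u_{t+1}=P\big(u_t-L(Au_t-y)\big).
\end{equation}
They prove stable and robust recovery when $\delta\beta<1$, where $\delta$ is a restricted isometry constant of $LA$ and $\beta$ is the restricted Lipschitz constant of $P$. Without noise, their argument gives
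\begin{equation}\label{eq:linear}
\|u_t-\gt\|_2\le\Gamma\rho^t\,\|u_0-\gt\|_2\qquad\text{for all }t\ge0
\end{equation}
and all $\gt,u_0\in\Sigma$, with $\Gamma=1$ and $\rho=\delta\beta$. We call such a guarantee \emph{dimension-free} when the prefactor $\Gamma\ge1$ and the rate $\rho\in(0,1)$ do not depend on the size of the problem.

In \cite{JTA}, the back-projection is used to mask outliers, and its automatic design is proposed as future work. This leads to a basic question: what could the best possible $L$ achieve? It has $Nm$ free parameters, so one may hope that it makes GPGD fast whenever $\Sigma$ can be stably identified.

In this paper, we answer this question for the set $\Sigma_r$ of $n\times n$ matrices of rank at most $r$, observed through random rank-one measurements. This is a standard problem in which the usual gradient is badly conditioned. Order $nr$ measurements allow stable recovery, but the restricted isometry property (RIP) of $A$ requires order $n^2$ \cite{CZ}. We show that the best back-projection closes exactly one third of this gap on a logarithmic scale. The threshold for dimension-free recovery is of order
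\begin{equation}\label{eq:mstar}
m_\star:=n^{5/3}r^{1/3}=(n^2)^{2/3}(nr)^{1/3}.
\end{equation}

\subsection{Contributions}

All the results below hold with high probability on the draw of $A$.

In Section~\ref{sec:upper}, we construct a back-projection that costs no more than an ordinary gradient step. With the orthogonal projection, it halves the noiseless error at each iteration, for all unknowns and all initializations, when $Cm_\star\le m\le n^2$. The underlying estimate holds for general models and isotropic subexponential measurements of constant norm.

In Section~\ref{sec:lower}, we prove that no fixed back-projection gives a dimension-free guarantee with $o(m_\star)$ measurements. This holds even for local convergence, and for every projection that agrees with the orthogonal one to first order. For $L=A^TW$ with $W$ positive semidefinite, order $n^2$ measurements are necessary. We also make one of the trade-offs discussed in \cite{JTA} exact. For $Cm_\star\le m\le cn^2$ and small white Gaussian noise, the best worst-case error compatible with a dimension-free guarantee is of order $n/\sqrt m$ times the parametric one.

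In Section~\ref{sec:quadratic}, we extend the threshold $m_\star$ to global recovery of symmetric matrices from quadratic measurements, with the orthogonal projection.

\subsection{Related work}

With $L\propto A^T$ and the truncated singular value decomposition (SVD), iteration \eqref{eq:gpgd} is singular value projection, which converges under a RIP \cite{JMD}. Cai and Zhang \cite[Lemma~2.1]{CZ} showed that rank-one measurements do not have this property below order $n^2$. This is the closest earlier lower bound. It concerns the operator $A$ itself, so it does not exclude preconditioning or other back-projections.

Order $nr$ measurements suffice for convex programs \cite{CZ,CCG}. They also suffice for linearly convergent methods that back-project the \emph{sign} of the residual, either with thresholding at a multiple of the rank \cite{FS} or locally in factorized form \cite{CCDDDD}. Other analyses draw fresh measurements at each iteration \cite{ZJD}, or study the landscape of the factorized problem \cite{McRae}. These works do not address the class \eqref{eq:gpgd}.

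Back-projections different from $A^T$ were used for sparse recovery in \cite{SV}, and the pseudo-inverse was studied in \cite{TG}. Lee, Bresler and Junge \cite{LBJ} introduced the restricted biorthogonality property that we use, and built back-projections from dual frames to correct a lack of isotropy. Rank-one measurements are already isotropic, and in that case a dual frame can be the frame itself. We are not aware of an earlier guarantee of type \eqref{eq:linear} that is dimension-free for a fixed linear back-projection and $o(n^2)$ random rank-one measurements, nor of a lower bound beyond $nr$ valid for all of them.

Cycling through blocks of data is classical in tomography \cite{HL}, and chaining independent blocks is the idea of the golfing scheme \cite{Gross}. Golfing treats one fixed unknown and projects on its tangent space between blocks. Here nothing is projected between the two blocks, and the estimate is uniform over the model. Our proof relies on a theorem of Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT}, and on the usual separation of large and small coordinates in product processes (see e.g.\ \cite{Mendelson}).

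\section{Notations, definitions and previous results}\label{sec:defs}

We identify $\bR^{n\times n}$ with $\bR^N$, $N=n^2$, so that $\|x\|_2$ is the Frobenius norm of a signal $x$. The norms $\|\cdot\|_\op$ and $\|\cdot\|_F$ are reserved for linear maps such as $A$ and $L$. For a vector $w$, $\|w\|_{(s)}$ is the $\ell^2$ norm of its $s$ largest entries in absolute value. The letters $C,c$ denote positive constants, which may change from line to line and depend only on the parameter $\psi$ below. \emph{With high probability} means with probability at least $1-CN^{-1/4}$. Projections are single-valued and measurable, and $P_\Sigma^\perp(z)$ is a nearest point to $z$ in the closed set $\Sigma$. For $\Sigma_r$, this is the truncated SVD.

\begin{definition}[Measurements]
A matrix $A\in\bR^{m\times N}$ is \emph{$\psi$-subexponential} if its rows are independent copies of a centered vector $a$ such that $\E aa^T=I$, $\|a\|_2=\sqrt N$, and $\E\exp(|\langle a,v\rangle|/\psi)\le2$ whenever $\|v\|_2\le1$.

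It is a \emph{random rank-one operator} if $N=n^2$ and its rows are the matrices $a_i=nf_ig_i^T$, where the $f_i,g_i$ are independent and uniform on the unit sphere of $\bR^n$.
\end{definition}

Gaussian factors $f_i,g_i$ only rescale the rows. This can be absorbed in $L$, so our noiseless statements apply to them as well.

The constant $\delta$ of \cite{TAG,JTA} is the smallest number such that $\|(I-LA)v\|_2\le\delta\|v\|_2$ on $\Sigma-\Sigma$. It cannot detect the threshold \eqref{eq:mstar}. Indeed, $\Sigma_r$ contains an orthonormal basis and $I-LA$ is the identity on $\ker A$, so $\delta^2\ge\|I-LA\|_F^2/N\ge1-m/N$. As $\beta\ge1$, the inequality $\delta\beta\le1/2$ forces $m\ge3n^2/4$ for every $L$. We use instead a version of the weaker constant of \cite{LBJ}.

\begin{definition}[Restricted biorthogonality and complexity]
For a subset $\cS$ of the unit ball of $\bR^N$ and $B\in\bR^{N\times N}$, let
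\[
\|z\|_\cS:=\sup_{v\in\cS}|\langle v,z\rangle|,\qquad
\theta_\cS(B):=\sup_{u,v\in\cS}|\langle v,(I-B)u\rangle|.
\]
The set $\cS$ has \emph{complexity at most $d$} if there is $\cN\subset\cS$ with $|\cN|\le e^d$ and $\|z\|_\cS\le2\|z\|_\cN$ for all $z$. We write $\cS(\Sigma)$ for the set of normalized nonzero elements of $\Sigma-\Sigma$.
\end{definition}

The next two lemmas are standard (see e.g.\ \cite{ORS,CP}). Their proofs are recalled in Appendix~\ref{app:standard}.

\begin{lemma}\label{lem:step}
Let $\Sigma$ be closed, $\cS=\cS(\Sigma)$ and $P=P_\Sigma^\perp$. For all $\gt,u_0\in\Sigma$, the iterates \eqref{eq:gpgd} satisfy
\[
\|u_{t+1}-\gt\|_2\le2\theta_\cS(LA)\,\|u_t-\gt\|_2+2\|Le\|_\cS.
\]
\end{lemma}

\begin{lemma}\label{lem:lowrank}
The set $\cS(\Sigma_r)$ has complexity at most $20nr$. A random rank-one operator is $\psi$-subexponential for an absolute constant $\psi$.
\end{lemma}

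Finally, we quote \cite[Theorem~3.3 and (3.9)]{ALPT}, with the logarithm simplified using $m\le N$. Here $A_J$ consists of the rows of $A$ indexed by $J$.

\begin{theorem}[\cite{ALPT}]\label{th:alpt}
Let $A$ be $\psi$-subexponential and $1\le k\le m\le N$. With probability at least $1-Ce^{-c\sqrt k}$,
\[
\max_{|J|\le k}\|A_JA_J^T-NI\|_\op\le C\sqrt{Nk}\,\log(eN/k).
\]
\end{theorem}

\section{Stable linear recovery with a two-block back-projection}\label{sec:upper}

Let $p=\lfloor m/2\rfloor$. Let $A_1$ and $A_2$ be the first $p$ rows and the next $p$ rows of $A$, and split vectors of $\bR^m$ in the same way, ignoring the last entry if $m$ is odd. We set
\begin{equation}\label{eq:Lstar}
M_j:=I-\tfrac1pA_j^TA_j,\qquad
L_\star y:=\tfrac1p\big(M_2A_1^Ty_1+A_2^Ty_2\big).
\end{equation}
Then $I-L_\star A=M_2M_1$. One iteration of GPGD is a gradient step on the first block, a gradient step on the second block, and a projection:
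\[
z=u_t-\tfrac1pA_1^T(A_1u_t-y_1),\qquad u_{t+1}=P\big(z-\tfrac1pA_2^T(A_2z-y_2)\big).
\]

\begin{theorem}\label{th:upper}
Let $A$ be $\psi$-subexponential. Let $\cS$ be a fixed subset of the unit ball with complexity at most $d$, where $d\ge\sqrt N$ and $6N^{2/3}d^{1/3}\le m\le N$. With high probability,
\begin{equation}\label{eq:upper}
\theta_\cS(L_\star A)\le C\,\frac{N\sqrt d}{m^{3/2}}
\qquad\text{and}\qquad
\big(\E_e\|L_\star e\|_\cS^2\big)^{1/2}\le C\sigma\,\frac{\sqrt{Nd}}{m},
\end{equation}
where $e$ is a centered Gaussian vector with covariance $\sigma^2I$, independent of $A$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For such a noise, a given unknown and a given initialization, we measure stability by the \emph{noise floor}
\[
F_\sigma:=\Big(\E_e\limsup_{t\to\infty}\|u_t-\gt\|_2^2\Big)^{1/2}.
\]

\begin{corollary}\label{cor:upper}
There is an absolute constant $C_1$ such that the following holds. Let $A$ be a random rank-one operator with $C_1m_\star\le m\le n^2$, and take $P=P_{\Sigma_r}^\perp$, $L=L_\star$. With high probability, for all $\gt,u_0\in\Sigma_r$, all $e\in\bR^m$ and all $t\ge0$,
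\[
\|u_t-\gt\|_2\le2^{-t}\|u_0-\gt\|_2+4\|L_\star e\|_{\cS(\Sigma_r)},
\]
and for Gaussian noise,
\[
F_\sigma\le C\,\frac{n}{\sqrt m}\;\sigma\sqrt{\frac{nr}{m}}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lowrank}, Theorem~\ref{th:upper} applies with $N=n^2$ and $d=20nr$ if $C_1$ is large enough. It gives $\theta_{\cS(\Sigma_r)}(L_\star A)\le C(m_\star/m)^{3/2}\le1/4$. It remains to iterate Lemma~\ref{lem:step}.
\end{proof}

A model error can be included in the usual way, by replacing $\gt$ with some $\bar x\in\Sigma_r$ and adding $A(\gt-\bar x)$ to $e$.

The exponent has a simple heuristic explanation. The rows of $A$ belong to the model. If the error is aligned with a row of $A_1$, the first step amplifies it by about $n^2/m$. The second block is independent of this direction and reduces it, as seen by the projection, by about $\sqrt{nr/m}$. The product is $(m_\star/m)^{3/2}$. The main work in the proof is to show that no error can be badly aligned with both blocks.

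\section{Limits and trade-offs for all linear back-projections}\label{sec:lower}

One could try to improve on $L_\star$ with more blocks, a preconditioner, or a back-projection learned for the given $A$. We now show that none of these lowers the order of the threshold.

At a matrix $x$ of rank exactly $r$, the set $\Sigma_r$ is a smooth manifold with tangent space $T_x=\{xX+X'x:X,X'\in\bR^{n\times n}\}$. Let $\Pi_x$ be the orthogonal projector onto $T_x$.

\begin{definition}[Regular projection, local recovery]
A map $P:\bR^{n\times n}\to\Sigma_r$ is \emph{regular} if, for every $x$ of rank $r$, we have $P(x)=x$ and $P(x+h)=x+\Pi_xh+o(\|h\|_2)$ as $h\to0$.

GPGD has \emph{local $(\Gamma,\rho)$-recovery} if every $\gt$ of rank $r$ has a neighborhood such that \eqref{eq:linear} holds for $e=0$ and all $u_0\in\Sigma_r$ in this neighborhood.
\end{definition}

The truncated SVD is regular, as is the nearest-point map near any smooth manifold \cite{LM}. The neighborhoods may be arbitrarily small and may depend on $A$, $L$ and $P$.

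\begin{theorem}\label{th:lower}
There is an absolute constant $c_0\in(0,1/8]$ such that the following holds with high probability for a random rank-one operator $A$ with $n\le m\le c_0n^2$. Let $1\le r\le n$. Let $L$ be any back-projection and $P$ any regular projection, both possibly depending on $A$, for which GPGD has local $(\Gamma,\rho)$-recovery.
\begin{enumerate}
\item[(i)] We have
\[
1-\rho\le\Gamma\left(\frac{2m}{n^2}+4\Big(\frac{m}{m_\star}\Big)^{3/2}\right).
\]
In particular, $m\ge\frac{1-\rho}{6\Gamma}\,m_\star$.
\item[(ii)] If $LA$ is symmetric, then (i) holds with $\Gamma$ replaced by $1$. If $L=A^TW$ with $W$ symmetric positive semidefinite, then $1-\rho\le4m/n^2$.
\item[(iii)] If $1-\rho\ge4\Gamma m/n^2$, there is $\gt$ of rank $r$ such that, for every initialization,
\[
\liminf_{\sigma\to0}\frac{F_\sigma}{\sigma}\ \ge\ \frac{1-\rho}{7\Gamma}\;\frac{n}{\sqrt m}\,\sqrt{\frac{nr}{m}}.
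\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It compares two estimates of $\tr(LA)$. Fast convergence on all tangent spaces makes this trace of order $n^2$. But the trace can also be computed on the span of the rows of $A$, which have rank one and therefore cannot be amplified much.

The restriction on $m$ loses nothing for the threshold. If $m<n$, then $\ker A$ contains a matrix of rank one and recovery is impossible. If $m>c_0n^2$, then $m>c_0m_\star$. Hence (i) and Corollary~\ref{cor:upper} identify $m_\star$ as the exact order, for all ranks and without logarithmic factors.

\medskip\noindent\textbf{Convex quadratic data-fits are not enough.}
The back-projection $A^TW$ gives the gradient of $\frac12\langle Ax-y,W(Ax-y)\rangle$. The semidefinite case covers $\mu A^T$, the masks $\mu A^TS$ of \cite{JTA} and the pseudo-inverse. By (ii), all of these need order $n^2$ measurements to reach a fixed rate, whatever the prefactor. On the other hand, $\theta_\cS$ is convex and invariant under transposition, so its bound in \eqref{eq:upper} also holds when $M_2M_1$ is replaced by $\frac12(M_1M_2+M_2M_1)$. For $m=2p$, this corresponds to $L=A^TW$ with
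\[
W=\frac1pI-\frac1{2p^2}\begin{pmatrix}0&A_1A_2^T\\A_2A_1^T&0\end{pmatrix}.
\]
A quadratic data-fit can thus reach the threshold $m_\star$, but for $r=o(n)$ it must be nonconvex.

\medskip\noindent\textbf{Speed against stability.}
For $C_1m_\star\le m\le c_0n^2$ and $(\Gamma,\rho)=(1,1/2)$, part (iii) matches the noise floor of Corollary~\ref{cor:upper}. The factor $n/\sqrt m$ is a cost of speed. Indeed, for $m\ge Cnr$, \cite[Theorem~2.2]{CZ} gives $\|Av\|_2^2\ge\|Av\|_1^2/m\ge cm\|v\|_2^2$ for all $v$ of rank at most $2r$, with high probability. With $L=A^T/\|A\|_\op^2$, the iteration linearized at $\gt$ therefore converges at the slow rate $1-cm/n^2$ to the least-squares solution on $T_{\gt}$. The root mean square error of this solution is at most $C\sigma\sqrt{nr/m}$.

\medskip\noindent\textbf{Outliers.}
Suppose, as in \cite[Section~4]{JTA}, that $k$ measurements at known positions carry unbounded noise, and that these positions are independent of $A$. The back-projections that cancel this noise are exactly the back-projections of the other rows. Both bounds then apply with $m-k$ in place of $m$.

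\section{Quadratic measurements and phase retrieval}\label{sec:quadratic}

We now take the symmetric $n\times n$ matrices as the ambient space. Let $\Sigma_r^{\mathrm{sym}}$ be the set of those of rank at most $r$, and let the rows of $A$ be $a_i=nf_if_i^T$, with $f_i$ independent and uniform on the unit sphere. For $\gt=\xi\xi^T$, we observe $n\langle f_i,\xi\rangle^2$, which is lifted real phase retrieval \cite{CSV}.

\begin{theorem}\label{th:quadratic}
For these measurements and the orthogonal projection onto $\Sigma_r^{\mathrm{sym}}$, there are absolute constants $C_2,c_2>0$ such that each of the following holds with high probability in the noiseless case.
\begin{enumerate}
\item[(i)] If $C_2m_\star\le m\le n^2$, an explicit back-projection satisfies \eqref{eq:linear} with $(\Gamma,\rho)=(1,1/2)$ for all $\gt,u_0\in\Sigma_r^{\mathrm{sym}}$.
\item[(ii)] If $n\le m\le c_2n^2$ and some back-projection satisfies \eqref{eq:linear} for all $\gt,u_0\in\Sigma_r^{\mathrm{sym}}$, then $m\ge c_2\frac{1-\rho}{\Gamma}m_\star$.
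\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:quadratic}. Unlike Theorem~\ref{th:lower}, part (ii) assumes a global guarantee.

\section{Conclusion}

For random rank-one measurements and the truncated SVD, general linear back-projections lower the number of measurements needed for dimension-free recovery from order $n^2$ to order $n^{5/3}r^{1/3}$, and no further. When $m$ is small compared with $n^2$, they do so at the cost of a factor $n/\sqrt m$ in stability to Gaussian noise.

Several questions remain open. We do not know the best rate below the threshold. When $LA$ is not symmetric, our lower bound does not exclude a fixed asymptotic rate after a transient growth of the error that is polynomial in $n$. It also does not cover back-projections that change along the iterations, or non-regular projections, such as deep projective priors trained for a given $A$.

\appendix

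\section{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:lowrank}}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $u_{t+1}=P_\Sigma^\perp(z)$ with $z=\gt+(I-LA)(u_t-\gt)+Le$. Expanding $\|u_{t+1}-z\|_2^2\le\|\gt-z\|_2^2$ gives
\[
\|u_{t+1}-\gt\|_2^2\le2\langle u_{t+1}-\gt,z-\gt\rangle\le2\|u_{t+1}-\gt\|_2\,\|z-\gt\|_\cS.
\]
We conclude with the triangle inequality for $\|\cdot\|_\cS$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lowrank}]
The set $\cS=\cS(\Sigma_r)$ consists of the unit matrices of rank at most $2r$. By \cite[Lemma~3.1]{CP}, it contains an $\varepsilon$-net of size at most $(9/\varepsilon)^{2r(2n+1)}$. For $\varepsilon=1/3$, this gives a net $\cN$ of size at most $27^{6nr}\le e^{20nr}$. By the SVD, the difference of two elements of $\cS$ is a sum of two orthogonal matrices of rank at most $2r$. Hence $\|z\|_\cS\le\|z\|_\cN+\frac{\sqrt2}{3}\|z\|_\cS$, and $\|z\|_\cS\le2\|z\|_\cN$.

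For $f$ uniform on the sphere and $q\ge2$, we have $\|\langle f,\xi\rangle\|_{L^q}\le C\sqrt{q/n}\,\|\xi\|_2$. We apply this to $f$ conditionally on $g$, and then to $g$ and the rows $v_i$ of a matrix $v$:
\[
\|f^Tvg\|_{L^q}^2\le\frac{Cq}{n}\Big\|\sum_i\langle v_i,g\rangle^2\Big\|_{L^{q/2}}\le\frac{Cq^2}{n^2}\|v\|_2^2.
\]
Thus $\|\langle a,v\rangle\|_{L^q}\le Cq\|v\|_2$, which gives the exponential moment. The other conditions follow from $\E f=0$ and $\E ff^T=I/n$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Let $\cN\subset\cS$ be as in the definition of complexity. Put $\alpha=d/N\in[N^{-1/2},1]$ and $s=\lceil N\alpha^{3/2}\rceil$. Then $N^{1/4}\le N\alpha^{3/2}\le s\le2N\alpha^{3/2}$ and $p\ge m/3\ge2N\alpha^{1/3}$. In particular $s\le p$, $d\le p$ and $\sqrt{dp}\ge N\alpha^{2/3}$. Since $\alpha^{1/12}\log(e\alpha^{-3/2})$ is bounded on $(0,1]$, we get
\begin{equation}\label{eq:params}
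d\le\sqrt{Ns},\qquad s\log(eN/s)\le Cd,\qquad \sqrt{Ns}\,\log(eN/s)\le C\sqrt{dp}.
\end{equation}

The following lemma says that one block contracts every vector of a fixed family, up to a term that involves only its $s$ largest measurements.

\begin{lemma}\label{lem:block}
Let $j\in\{1,2\}$ and $K\ge1$. Let $\cZ\subset\bR^N$ be a set independent of $A_j$ with $|\cZ|\le e^{Kd}$. With probability at least $1-3e^{-d}$, for all $z\in\cZ$,
\[
\|M_jz\|_\cS\le CK\sqrt{\frac dp}\,\|z\|_2+\frac Cp\big(\|A_j\|_\op+\sqrt N\big)\,\|A_jz\|_{(s)}.
\]
\end{lemma}

\begin{proof}
We condition on $\cZ$ and assume, by homogeneity, that its elements are unit vectors. Fix $v\in\cN$ and $z\in\cZ$, and let $\xi=A_jv$, $\zeta=A_jz$. Let $\tau=\sqrt{p/d}$. Write $\xi=\bar\xi+h$, where $\bar\xi_i$ is $\xi_i$ clipped to $[-\tau,\tau]$. By isotropy,
\begin{equation}\label{eq:split}
\langle v,M_jz\rangle=\Big(\E\bar\xi_1\zeta_1-\frac1p\sum_{i=1}^p\bar\xi_i\zeta_i\Big)+\E h_1\zeta_1-\frac1p\langle h,\zeta\rangle.
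\end{equation}

\noindent\textbf{First term.} For every integer $q\geq 1$, the $q$-th absolute moments of $\xi_1$ and $\zeta_1$ are at most $q!\,\psi^q$. By the Cauchy--Schwarz inequality and $(2q)!\le4^q(q!)^2$, we have for $q\ge2$
\[
\E|\bar\xi_1\zeta_1|^q\le\tau^{q-2}\,\E\big(\xi_1^2|\zeta_1|^q\big)\le C\,q!\,(2\psi\tau)^{q-2}.
\]
Bernstein's inequality \cite[Theorem~2.10]{BLM} bounds the first term in absolute value by $C(\sqrt{\lambda/p}+\tau\lambda/p)$, with probability at least $1-2e^{-\lambda}$. We take $\lambda=(K+2)d$. The bound becomes $CK\sqrt{d/p}$, and it holds for all $(v,z)\in\cN\times\cZ$ with probability at least $1-2e^{-d}$.

\smallskip\noindent\textbf{Second term.} Since $|h_1|\le\xi_1^2/\tau$, we have $|\E h_1\zeta_1|\le C/\tau=C\sqrt{d/p}$.

\smallskip\noindent\textbf{Third term.} As $|h_1|=(|\xi_1|-\tau)_+$, we have $\E e^{|h_1|/\psi}\le1+2e^{-\tau/\psi}\le1+C/\tau^2$. By independence, $\E e^{\|h\|_1/\psi}\le e^{Cp/\tau^2}=e^{Cd}$. Markov's inequality and a union bound give $\|h\|_1\le Cd$ for all $v\in\cN$, with probability at least $1-e^{-d}$. We also have $\|h\|_2\le\|\xi\|_2\le\|A_j\|_\op$. Outside its $s$ largest entries, $\zeta$ is bounded by $\|\zeta\|_{(s)}/\sqrt s$. With the first inequality of \eqref{eq:params},
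\[
|\langle h,\zeta\rangle|\le\Big(\|h\|_2+\frac{\|h\|_1}{\sqrt s}\Big)\|\zeta\|_{(s)}\le\big(\|A_j\|_\op+C\sqrt N\big)\|\zeta\|_{(s)}.
\]
We insert the three bounds in \eqref{eq:split} and use $\|\cdot\|_\cS\le2\|\cdot\|_\cN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We intersect a fixed number of events, each of high probability. Apply Theorem~\ref{th:alpt} with $k=m$ and with $k=2s$. An $s\times s$ submatrix of $A_1A_2^T$ is an off-diagonal block of some $A_JA_J^T-NI$ with $|J|=2s$. Using \eqref{eq:params}, we obtain
\begin{equation}\label{eq:event}
\|A\|_\op\le C\sqrt N,\qquad \|A_1A_2^Tb\|_{(s)}\le C\sqrt{dp}\quad\text{for all $s$-sparse unit $b\in\bR^p$.}
\end{equation}

\noindent\textbf{Step 1: the output of the first block is not aligned with the second.}
Let $\cB$ be a union of $1/2$-nets of the unit spheres of the $s$-dimensional coordinate subspaces of $\bR^p$, each of size at most $5^s$. Then $\|w\|_{(s)}\le2\max_{b\in\cB}|\langle b,w\rangle|$ for all $w$, and $|\cB|\le(5eN/s)^s\le e^{Cd}$ by \eqref{eq:params}. The set $\cZ=A_2^T\cB$ is independent of $A_1$. Lemma~\ref{lem:block} with $j=1$ and \eqref{eq:event} give, for all $b\in\cB$,
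\[
\|M_1A_2^Tb\|_\cS\le C\sqrt{\frac dp}\sqrt N+C\frac{\sqrt N}{p}\sqrt{dp}\le C\sqrt{\frac{Nd}{p}}.
\]
Since $\langle u,M_1A_2^Tb\rangle=\langle b,A_2M_1u\rangle$, it follows that
\begin{equation}\label{eq:cross}
\|A_2M_1u\|_{(s)}\le C\sqrt{Nd/p}\qquad\text{for all }u\in\cS.
\end{equation}

\noindent\textbf{Step 2: the biorthogonality constant.}
The set $\cZ=M_1\cN$ is independent of $A_2$. By \eqref{eq:event}, its elements have norm at most $\|M_1\|_\op\le CN/p$. Lemma~\ref{lem:block} with $j=2$ and \eqref{eq:cross} give, for all $u\in\cN$,
\[
\|M_2M_1u\|_\cS\le C\sqrt{\frac dp}\,\frac Np+C\frac{\sqrt N}{p}\sqrt{\frac{Nd}{p}}\le C\frac{N\sqrt d}{p^{3/2}}.
\]
The first bound of \eqref{eq:upper} follows, because
\[
\theta_\cS(L_\star A)=\sup_{v\in\cS}\|M_1M_2v\|_\cS\le2\sup_{v\in\cS}\|M_1M_2v\|_\cN=2\max_{u\in\cN}\|M_2M_1u\|_\cS.
\]

\noindent\textbf{Step 3: the noise.}
We first work with the joint law of $(A,e)$. We have $L_\star e=M_2z+\frac1pA_2^Te_2$, where $z=\frac1pA_1^Te_1$ is independent of $A_2$. Given $A$, each variable $\langle A_2v,e_2\rangle$ with $v\in\cN$ is Gaussian with standard deviation at most $\sigma\|A\|_\op$. A union bound and \eqref{eq:event} give $\frac1p\|A_2^Te_2\|_\cS\le C\sigma\sqrt{Nd}/p$ with high probability. Also, with high probability, $\|e_1\|_2\le2\sigma\sqrt p$ and hence $\|z\|_2\le C\sigma\sqrt{N/p}$.

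Condition on $z$, which is almost surely nonzero. Let $\zeta=A_2z/\|z\|_2$, $\lambda=\psi\log(eN/s)$ and $\chi_i=(|\zeta_i|-\lambda)_+$. For $t\ge0$, the event $\chi_i>t$ has probability at most $(s/N)e^{-t/\psi}$. So $\|\chi\|_2^2$ has mean and variance at most $Cs$. By Chebyshev's inequality, with probability at least $1-C/s\ge1-CN^{-1/4}$,
\[
\|\zeta\|_{(s)}\le\lambda\sqrt s+\|\chi\|_2\le C\sqrt s\,\log(eN/s).
\]
Lemma~\ref{lem:block} with $\cZ=\{z\}$ and the last inequality of \eqref{eq:params} then give $\|M_2z\|_\cS\le C\sqrt{d/p}\,\|z\|_2$. Altogether, $\|L_\star e\|_\cS\le C\sigma\sqrt{Nd}/p$ with high probability on $(A,e)$.

By Fubini's theorem and Markov's inequality, with high probability on $A$, this bound holds with probability greater than $1/2$ on $e$. The $L^2$ norm of a seminorm of a centered Gaussian vector is at most an absolute constant times its median \cite[Section~3.1]{LT}. This proves the second bound of \eqref{eq:upper}.
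\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $w_i=a_i/n$. These are unit matrices of rank one, with Gram matrix $G=AA^T/n^2$. Randomness is used only in the next lemma.

\begin{lemma}\label{lem:gram}
If $c_0$ is small enough and $n\le m\le c_0n^2$, then with high probability
\[
\tfrac12I\preceq G\preceq\tfrac32I\qquad\text{and}\qquad\|G-I\|_F^2\le2m^2/n^2.
\]
\end{lemma}

\begin{proof}
The first claim is Theorem~\ref{th:alpt} with $k=m$. For $i<j$, the variable $G_{ij}=\langle f_i,f_j\rangle\langle g_i,g_j\rangle$ satisfies $\E G_{ij}^2=n^{-2}$ and $\E G_{ij}^4\le9n^{-4}$. By rotation invariance, its law is unchanged by conditioning on one of $w_i,w_j$, so these variables are pairwise independent. Hence $\|G-I\|_F^2$ has mean at most $m^2/n^2$ and variance at most $18m^2/n^4$. By Chebyshev's inequality, the second claim fails with probability at most $18/m^2$.
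\end{proof}

We write $B=LA$ and $M=I-B$.

\begin{lemma}\label{lem:linearize}
Suppose that $P$ is regular and that GPGD has local $(\Gamma,\rho)$-recovery. For every $x$ of rank $r$ and every $t\ge1$,
\begin{equation}\label{eq:power}
\|(\Pi_xM\Pi_x)^t\|_\op\le\Gamma\rho^t.
\end{equation}
Moreover, \eqref{eq:power} implies that, for all unit $u,v\in\Sigma_r$,
\begin{equation}\label{eq:bounded}
|\langle v,Bu\rangle|\le2\Gamma,\qquad\|B^Tv\|_2\le2\Gamma\sqrt{n/r},
\end{equation}
and that
\begin{equation}\label{eq:trace}
\tr B\ge(1-\rho)n^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gt=x$, $h\in T_x$ and $u_0=P(x+\varepsilon h)$. Since $u_{t+1}=P(x+M(u_t-x))$, regularity gives by induction
\[
u_t=x+\varepsilon(\Pi_xM\Pi_x)^th+o(\varepsilon)
\]
for each fixed $t$. Dividing \eqref{eq:linear} by $\varepsilon$ and letting $\varepsilon\to0$ proves \eqref{eq:power}.

Given $u,v\in\Sigma_r$, choose $x$ of rank $r$ whose column space contains that of $u$ and whose row space contains that of $v$. Then $u,v\in T_x$, and \eqref{eq:power} with $t=1$ gives $|\langle v,Bu\rangle|\le1+\Gamma\rho\le2\Gamma$. Maximizing over $u$ gives $\|P_{\Sigma_r}^\perp(B^Tv)\|_2\le2\Gamma$. The $r$ largest singular values of a matrix carry at least a fraction $r/n$ of its squared norm, which proves \eqref{eq:bounded}.

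By \eqref{eq:power}, the eigenvalues of $\Pi_xM\Pi_x$ on $T_x$ have modulus at most $\rho$. Hence
\begin{equation}\label{eq:localtrace}
\tr(\Pi_xB)\ge(1-\rho)\dim T_x.
\end{equation}
Draw independent uniform subsets $J,J'$ of $\{1,\dots,n\}$ of size $r$. Let $x$ be zero except for an identity block on $J\times J'$. Then $T_x$ is spanned by the elementary matrices $E_{ij}$ with $i\in J$ or $j\in J'$, so
\begin{equation}\label{eq:average}
\E\,\Pi_x=\frac{\dim T_x}{n^2}\,I,\qquad\dim T_x=2nr-r^2\ge nr.
\end{equation}
Averaging \eqref{eq:localtrace} proves \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We work on the event of Lemma~\ref{lem:gram}, which depends only on $A$.

\smallskip\noindent\textbf{(i)} Let $\tilde w_i=\sum_j(G^{-1})_{ij}w_j$ be the dual basis. The map $Q:z\mapsto\sum_i\langle w_i,z\rangle\tilde w_i$ is the orthogonal projector onto the span of the rows of $A$. Thus $AQ=A$ and $B=BQ$. With \eqref{eq:bounded},
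\begin{equation}\label{eq:dual}
\tr B=\sum_{i=1}^m\langle w_i,B\tilde w_i\rangle\le2\Gamma m+2\Gamma\sqrt{\frac nr}\,\sum_{i=1}^m\|\tilde w_i-w_i\|_2.
\end{equation}
Since $\|\tilde w_i\|_2^2=(G^{-1})_{ii}$ and $\langle\tilde w_i,w_i\rangle=1$,
\begin{equation}\label{eq:dualnorm}
\sum_{i=1}^m\|\tilde w_i-w_i\|_2^2=\tr(G^{-1}-2I+G)\le\|G^{-1}\|_\op\|G-I\|_F^2.
\end{equation}
The right-hand side is at most $4m^2/n^2$. By the Cauchy--Schwarz inequality, the last sum in \eqref{eq:dual} is at most $2m^{3/2}/n$. Comparing with \eqref{eq:trace}, we get
\[
(1-\rho)n^2\le2\Gamma m+4\Gamma\frac{m^{3/2}}{\sqrt{nr}},
\]
which is the first claim because $m_\star^{3/2}=n^2\sqrt{nr}$. If $m\le m_\star$, this and $m_\star\le n^2$ give $1-\rho\le6\Gamma m/m_\star$. If $m>m_\star$, the second claim is immediate.

\smallskip\noindent\textbf{(ii)} If $B$ is symmetric, the norm of $\Pi_xM\Pi_x$ equals its spectral radius. So \eqref{eq:power} holds with $\Gamma=1$, and so do \eqref{eq:bounded} and (i). If $B=A^TWA$ with $W\succeq0$, then $G\preceq2G^2$ gives
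\[
(1-\rho)n^2\le\tr B=n^2\tr(WG)\le2n^2\tr(WG^2)=2\sum_{i=1}^m\langle w_i,Bw_i\rangle\le4m.
\]

\smallskip\noindent\textbf{(iii)} We have $\tr B=\tr(AL)$ and $\sum_i\langle w_i,Bw_i\rangle=\tr(ALG)$. By the hypothesis on $\rho$, \eqref{eq:bounded} and \eqref{eq:trace},
\[
\frac{(1-\rho)n^2}{2}\le(1-\rho)n^2-2\Gamma m\le\tr\big(AL(I-G)\big)\le\|A\|_\op\|L\|_F\|G-I\|_F\le\sqrt3\,m\|L\|_F.
\]
By \eqref{eq:average}, there is $\gt$ of rank $r$ such that $\Pi=\Pi_{\gt}$ satisfies
\begin{equation}\label{eq:largeL}
\|\Pi L\|_F\ge\sqrt{\frac rn}\,\|L\|_F\ge\frac{1-\rho}{2\sqrt3}\,\frac{n\sqrt{nr}}{m}.
\end{equation}
Write $e=\sigma\omega$ with $\omega$ standard Gaussian. Fix $\omega$ and let
\[
\ell(\omega)=\liminf_{\sigma\to0}\ \sigma^{-1}\limsup_{t\to\infty}\|u_t-\gt\|_2.
\]
We claim that $\|\Pi L\omega\|_2\le2\Gamma\ell(\omega)$. Suppose that $\ell(\omega)$ is finite. By compactness, there are levels $\sigma_k\to0$ and times $t_k$ such that, for $i=0,1,2$, the errors $(u_{t_k+i}-\gt)/\sigma_k$ at level $\sigma_k$ converge to limits $\Delta_i$ of norm at most $\ell(\omega)$. As $u_{t+1}=P(\gt+M(u_t-\gt)+\sigma L\omega)$, regularity gives
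\[
\Delta_1=\Pi(M\Delta_0+L\omega),\qquad\Delta_2=\Pi(M\Delta_1+L\omega).
\]
The first identity shows that $\Delta_1\in T_{\gt}$. The second then reads $\Pi L\omega=\Delta_2-\Pi M\Pi\Delta_1$, and the claim follows from \eqref{eq:power}. By Fatou's lemma,
\[
\liminf_{\sigma\to0}\frac{F_\sigma^2}{\sigma^2}\ge\frac{\E\|\Pi L\omega\|_2^2}{4\Gamma^2}=\frac{\|\Pi L\|_F^2}{4\Gamma^2}.
\]
We conclude with \eqref{eq:largeL} and $4\sqrt3\le7$.
\end{proof}

\section{Proof of Theorem~\ref{th:quadratic}}\label{app:quadratic}

By the choice of the constants, we may assume $n\ge3$. Let $H_0$ be the space of symmetric matrices with trace zero, $N_0=n(n+1)/2-1$ its dimension, and $Q_0$ the orthogonal projector onto it. The orthogonal group acts irreducibly on $H_0$ by conjugation. Hence a random element of $H_0$ with norm $\sqrt{N_0}$ and invariant law is centered and has identity covariance.

\begin{proof}[Proof of (i)]
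As in \cite{CCG}, we subtract the measurements in pairs. For two factors $f,f'$, let $g,g'$ be the normalizations of $f+f'$ and $f-f'$. They form a uniformly distributed orthonormal pair, and $ff^T-f'f'^T$ is almost surely a positive multiple of
\[
a'=\sqrt{N_0/2}\,\big(gg'^T+g'g^T\big)\in H_0.
\]
This vector has norm $\sqrt{N_0}$ and an invariant law. Given $g'$, the vector $g$ is uniform on the unit sphere of $g'^\perp$. The moment computation of Lemma~\ref{lem:lowrank} therefore applies to $\langle a',v\rangle=\sqrt{2N_0}\,g^Tvg'$. We obtain a matrix $D$, depending on $A$, such that $A'=DA$ has $\lfloor m/2\rfloor\le N_0$ rows and is $\psi$-subexponential on $H_0$, with $\psi$ absolute.

Let $\cS=\cS(\Sigma_r^{\mathrm{sym}})$. A $1/6$-net of $\cS(\Sigma_r)$ yields a $1/3$-net inside $\cS$ of size at most $54^{6nr}\le e^{24nr}$. The argument of Lemma~\ref{lem:lowrank}, with the eigendecomposition in place of the SVD, shows that $\cS$ has complexity at most $24nr$. The same is then true of $Q_0\cS$ in $H_0$.

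Let $L'$ be the back-projection \eqref{eq:Lstar} for $A'$ on $H_0$, and $L=L'D$. Then $I-LA=Q_0(I-L'A')Q_0+(I-Q_0)$. For $u,v\in\cS$, we have $|\langle v,(I-Q_0)u\rangle|=|\tr u\,\tr v|/n\le2r/n$. The hypothesis $C_2m_\star\le n^2$ implies $r/n\le C_2^{-3}$. For $C_2$ large enough, Theorem~\ref{th:upper} applies and gives
\[
\theta_\cS(LA)\le\theta_{Q_0\cS}(L'A')+\frac{2r}{n}\le C\,C_2^{-3/2}+2C_2^{-3}\le\frac14.
\]
Lemma~\ref{lem:step} concludes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $w_i=f_if_i^T$, with Gram matrix $G$, and let $B=LA$, $M=I-B$. We establish the three ingredients of Theorem~\ref{th:lower}(i).

\smallskip\noindent\textbf{Gram matrix.} Let $\gamma$ be standard Gaussian in $\bR^n$ and $f=\gamma/\|\gamma\|_2$. For $v\in H_0$, we have $nf^Tvf=\E(\gamma^Tv\gamma\mid f)$. Jensen's inequality and the moment bound for centered Gaussian quadratic forms give $\|nf^Tvf\|_{L^q}\le Cq\|v\|_2$. So the vectors $Q_0w_i$, rescaled from norm $\sqrt{1-1/n}$ to norm $\sqrt{N_0}$, are the rows of a $\psi$-subexponential matrix on $H_0$. As $G$ dominates the Gram matrix of the $Q_0w_i$, Theorem~\ref{th:alpt} gives $G\succeq\frac14I$ when $c_2$ is small. For $i<j$, the variables $G_{ij}=\langle f_i,f_j\rangle^2$ are pairwise independent, with $\E G_{ij}^2\le3n^{-2}$ and $\E G_{ij}^4\le105n^{-4}$. By Chebyshev's inequality, $\|G-I\|_F^2\le4m^2/n^2$ with high probability.

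\smallskip\noindent\textbf{Upper bound on the trace.} We apply \eqref{eq:linear} with $\gt=0$, $u_0=u$ and $t=1$. For unit $u,v\in\Sigma_r^{\mathrm{sym}}$, this gives $|\langle v,Mu\rangle|\le\|P(Mu)\|_2\le\Gamma$. So \eqref{eq:bounded} holds on $\Sigma_r^{\mathrm{sym}}$, its second inequality following from the first as before. Then \eqref{eq:dual} and \eqref{eq:dualnorm} give
\[
\tr B\le2\Gamma m+8\Gamma\frac{m^{3/2}}{\sqrt{nr}}.
\]

\smallskip\noindent\textbf{Lower bound on the trace.} Near a matrix $x$ of rank $r$, the model is a smooth manifold with tangent space $T_x=\{xX+X^Tx:X\in\bR^{n\times n}\}$, of dimension at least $nr/2$. So \eqref{eq:power} and \eqref{eq:localtrace} hold with the same proofs. Take $x=\sum_{i\in J}E_{ii}$, with $J$ uniform of size $r$. In the basis formed by the $E_{ii}$ and the $(E_{ij}+E_{ji})/\sqrt2$, the operator $\E\,\Pi_x$ is diagonal. Its entries are $r/n$ on the first family and a number $\pi\in[r/n,2r/n]$ on the second. Averaging \eqref{eq:localtrace} and using \eqref{eq:bounded},
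\[
(1-\rho)\frac{nr}{2}\le\pi\tr B-\Big(\pi-\frac rn\Big)\sum_{i=1}^n\langle E_{ii},BE_{ii}\rangle\le\pi\,(\tr B+2\Gamma n).
\]
Hence $\tr B+2\Gamma n\ge(1-\rho)n^2/4$.

\smallskip
Since $n\le m$, the two bounds give $1-\rho\le\Gamma\big(16m/n^2+32(m/m_\star)^{3/2}\big)$. As in Theorem~\ref{th:lower}(i), this implies $m\ge\frac{1-\rho}{48\Gamma}m_\star$.
\end{proof}

\end{document}
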